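# Deep Network Training: Gradient Flow with Smooth Activation Functions Is a Universal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods on neural networks can emulate every efficient learning algorithm, but the known emulations use activation functions with flat parts, specially wired graphs, and a prescribed step size. We show that none of these is needed. For every polynomial-time learner and every smooth non-affine activation function, we construct a fully connected network of polynomial size and an initialization with polynomially bounded weights. On every training set that the learner fits, gradient flow on all weights and biases converges to a global minimum of the square loss, and the network makes the learner's predictions on every Boolean input. The same holds for gradient descent and multi-pass SGD with any batch size and any step size below an inverse-polynomial threshold. For Sigmoid, Tanh, Softplus, GELU, SiLU, and similar functions, the network is only four layers deeper than the learner's hypotheses, however deep the learning computation is. In particular, gradient flow on a Tanh network with seven hidden layers learns all parities of $d$ bits from $O(d)$ examples. We also prove a single-pass version that allows arbitrary labels.

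## 1 Introduction

Deep networks are trained by following the gradient of a loss, and a basic question is which learning problems this procedure can solve efficiently. Abbe and Sandon (2020) proved that stochastic gradient descent (SGD) on a suitably designed and initialized network can emulate any polynomial-time learner. Abbe et al. (2021) extended this universality to mini-batch and full-batch gradient descent with sufficiently precise gradients.

These emulations differ from ordinary training in three ways. The activation function is constant on some intervals, which shields most weights from the gradient. The graph is wired for the purpose, so unwanted connections cannot grow. The step size is prescribed, so that an update writes a digital value into a weight. Much of deep learning theory concerns the opposite situation: a standard activation function, a fully connected network, and gradient flow or small steps. There the weights cannot be shielded exactly, and the parameters must travel continuously downhill. To our knowledge, it has been open whether universality holds for any standard smooth activation function, and whether it holds for gradient flow with any activation function.

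This paper answers both questions affirmatively. As in the earlier results, the initialization depends on the learner being emulated, but not on the data.

### 1.1 Definitions of Activation Functions, Training, and Learners

We consider activation functions $\varrho:\mathbb R\to\mathbb R$ in the set $\mathscr A=\mathscr A_1\cup\mathscr A_2$.

- $\varrho\in\mathscr A_1$ if $\varrho'$ is bounded and Lipschitz, and one of the differences
$$\varrho(t+1)-\varrho(t),\qquad \varrho(t+1)-2\varrho(t)+\varrho(t-1)$$
is $O\big(1/(1+t^2)\big)$ and has nonzero integral.
- $\varrho\in\mathscr A_2$ if $\varrho$ is $C^3$ and not affine on some open interval.

Examples are given in Section 2.3.

A *$\varrho$-network* $\phi(x;\theta)$ alternates affine maps with coordinatewise applications of $\varrho$ and ends with an affine map to $\mathbb R$. Its depth is the number of hidden layers, and its width is the size of the largest one. It is fully connected: $\theta$ lists every entry of every weight matrix and bias vector, and all entries are trained.

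A training set $\mathcal D$ consists of $m$ examples $(x_i,y_i)\in\{0,1\}^d\times\{-1,1\}$. The loss is
$$\mathcal L(\theta)=\frac1{2m}\sum_{i=1}^m\big(\phi(x_i;\theta)-y_i\big)^2 .$$
*Gradient flow* is the equation $\dot\theta=-\nabla\mathcal L(\theta)$. *Multi-pass SGD* with step size $\eta$ proceeds in epochs. Each epoch splits $\mathcal D$ arbitrarily into batches of equal size and takes one gradient step on the average loss of each batch, in any order. This includes full-batch gradient descent and random reshuffling. For SGD, the time $t$ is $\eta$ times the number of steps, and we observe the parameters at the ends of epochs.

A *learner* consists of two circuits. The *trainer* is a Boolean circuit of arbitrary depth that maps the sorted training set to a binary code. The *evaluator* is a threshold circuit with integer weights that maps the code and an input $x$ to a prediction $h_{\mathcal D}(x)\in\{-1,1\}$. The learner has *size* $n\ge2$ if $n$ bounds $d$, $m$, the sizes of both circuits, and the absolute values of the weights and thresholds. Its *evaluation depth* is the depth of the evaluator. It *fits* $\mathcal D$ if $h_{\mathcal D}(x_i)=y_i$ for all $i$.

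### 1.2 Main Results

**Theorem 1.** *Let $\varrho\in\mathscr A$ and $\varepsilon\in(0,1)$, and consider a learner of size $n$ and evaluation depth $D\ge2$. There exist $B\le\operatorname{poly}(n,1/\varepsilon)$, a $\varrho$-network $\phi$ of width at most $B$, and parameters $\theta^*$ with $\|\theta^*\|\le B$ that have the following property.*

*Let $\mathcal D$ be any training set that the learner fits, and start from any point within distance $1/B$ of $\theta^*$. Run gradient flow, or run multi-pass SGD with any step size $0<\eta\le1/B$. Each gradient used by SGD may carry an arbitrary error of norm at most $\sqrt{\mathcal L(\theta)}/B$. Then the parameters converge, and for all $t\ge B$,*
$$\mathcal L(\theta(t))\le e^{-t/B}\qquad\text{and}\qquad\max_{x\in\{0,1\}^d}\big|\phi(x;\theta(t))-h_{\mathcal D}(x)\big|\le\varepsilon .$$
*The depth of $\phi$ is $D+4$ if $\varrho\in\mathscr A_1$, and $O(D\log(n/\varepsilon))$ if $\varrho\in\mathscr A_2$.*

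The proof is in Section 3. One initialization serves all the optimizers in the theorem, and no stopping rule is needed. With $\eta=1/B$, polynomially many steps suffice. The initialization may be rounded to $O(\log(n/\varepsilon))$ bits per parameter. Among $C^3$ functions, the condition on $\varrho$ is sharp, because an affine activation function gives only affine predictors.

The fitting assumption is necessary for the conclusion, and it costs nothing in PAC learning.

**Corollary 2.** *Let $\varrho\in\mathscr A$. Suppose a randomized polynomial-time algorithm learns a class of Boolean functions under a family of input distributions, with hypotheses that can be evaluated in polynomial time. Then gradient flow and multi-pass SGD on a polynomial-size $\varrho$-network, with a data-independent random initialization, learn the class with the same sample size, error, and confidence.*

*Proof.* Hardwire into the trainer the algorithm's random bits and a uniformly random permutation of the sorted training set. The permuted set has the law of an i.i.d. sample. Append the training set to the code, and let the evaluator return $y_i$ when $x=x_i$. The resulting learner fits every training set labelled by a target function, and its error is no larger than before. Apply Theorem 1 with $\varepsilon=1/2$ and predict by the sign of $\phi$. In our construction, hardwired bits affect only $\theta^*$ and not the architecture. ∎

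The depth in Theorem 1 does not depend on the depth of the trainer. This gives a constant-depth result for the standard example of a class that is hard for statistical queries.

**Corollary 3.** *Let $\varrho\in\mathscr A_1$ and $\varepsilon,\beta\in(0,1)$, and set $m=\lceil(d+\ln(1/\beta))/\varepsilon\rceil$. There is a $\varrho$-network of depth $7$ and width $\operatorname{poly}(m)$, with a fixed initialization, on which gradient flow and multi-pass SGD learn every parity of $d$ bits under every distribution. They use $m$ examples and time $\operatorname{poly}(m)$, and they reach error at most $\varepsilon$ with probability at least $1-\beta$.*

*Proof.* The trainer finds a consistent coefficient vector $a\in\{0,1\}^d$ by Gaussian elimination. The evaluator computes the bits $a_j\wedge x_j$, compares their sum with $1,\dots,d$, and thresholds the alternating sum of the comparisons. Thus $D=3$. The probability that some parity with error above $\varepsilon$ is consistent with the sample is at most $2^de^{-\varepsilon m}\le\beta$. ∎

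Section 2 presents a single-pass theorem, related work, and examples of activation functions. Section 3 derives both theorems from three propositions, which are proved in Sections 4, 5, and 6.

## 2 Further Discussions

### 2.1 Additional Results

Theorem 1 reuses the training set. In the setting of Abbe and Sandon (2020), each example is seen once. Universality also holds there for all of $\mathscr A$, now with a prescribed step size and with no assumption on the labels.

**Theorem 4.** *Let $\varrho\in\mathscr A$ and $\varepsilon\in(0,1)$. Let $\Pi(\mathcal D,x)\in\{-1,1\}$ be computed from an ordered training set and an input by a threshold circuit of depth $D\ge2$. Suppose $n$ bounds $d$, $m$, and the circuit's size, integer weights, and thresholds. Then there exist $B$, $\phi$, and $\theta^*$ with the size and depth bounds of Theorem 1, and a step size $\eta\in[1/B,B]$, with the following property.*

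*For every $\mathcal D$, one pass of SGD with batch size one, started at $\theta^*$, ends at parameters $\theta$ satisfying*
$$\max_{x\in\{0,1\}^d}|\phi(x;\theta)-\Pi(\mathcal D,x)|\le\varepsilon .$$
*This remains true if the initialization and every update are perturbed by vectors of norm at most $1/B$.*

Theorem 4 therefore covers agnostic and noisy learning as well. Table 1 compares the results.

**Table 1: Polynomial-time emulation of learners by gradient methods on neural networks.**

| | activation function | graph | step size |
|---|---|---|---|
| Abbe and Sandon (2020) | designed, with flat parts | designed | prescribed |
| Abbe et al. (2021) | piecewise linear, with flat parts | designed | prescribed |
| Theorem 4 | any $\varrho\in\mathscr A$ | fully connected | prescribed |
| Theorem 1 | any $\varrho\in\mathscr A$ | fully connected | any small value, or gradient flow |

The polynomials in our bounds have large degree, and the theorems say nothing about the usual i.i.d. initializations. They show that a lower bound for gradient training cannot rest only on smoothness, full connectivity, polynomially bounded weights, and small steps.

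### 2.2 Related Work

The closest works are those of Abbe and Sandon (2020) and Abbe et al. (2021). We take from them the use of weights as memory and as a clock, and from the latter the recovery of examples by queries on prefixes. Finn and Levine (2018) showed, without efficiency bounds, that a gradient step on a deep ReLU network can approximate a general learning rule. Chatziafratis et al. (2019) encoded space-bounded computation in the data given to online gradient descent.

Parities cannot be learned efficiently from statistical queries (Kearns, 1998). This yields lower bounds for methods that see only approximate population gradients (Shalev-Shwartz et al., 2017; Abbe and Sandon, 2020). Corollary 3 is compatible with these bounds because it uses accurate empirical gradients. Abbe and Boix-Adserà (2022) proved limitations that come from symmetric initializations. Dandi et al. (2024) showed that reusing batches enlarges the class of targets that two-layer networks learn efficiently.

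The implicit bias of gradient methods is described by margin maximization in several settings (Soudry et al., 2018; Lyu and Li, 2020). In others, it cannot be described by norms or by explicit regularizers (Razin and Cohen, 2020; Vardi and Shamir, 2021). By Theorem 1, every efficiently computable rule for choosing a Boolean interpolant is the implicit bias of gradient flow on some ordinary network, from an open set of initializations.

Zhang et al. (2024) transfer approximation results between activation functions by replacing each neuron with a small subnetwork. We use their replacement scheme and their difference quotients for the identity and for multiplication; see Pinkus (1999) for earlier uses of such quotients. Approximation of derivatives by networks goes back to Hornik et al. (1990). To transfer a training trajectory, we must also control the gradient with respect to every parameter that the replacement creates, with polynomial bounds at polynomial depth. Proposition 5 provides this control.

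### 2.3 Examples of Activation Functions

The functions
$$\mathrm{Sigmoid}(t)=\frac1{1+e^{-t}},\qquad \mathrm{Tanh},\qquad \mathrm{Arctan},\qquad \mathrm{Softsign}(t)=\frac t{1+|t|}$$
have Lipschitz derivatives of order $O(1/(1+t^2))$. Their first differences have integral $\varrho(\infty)-\varrho(-\infty)\ne0$, so they lie in $\mathscr A_1$.

Next, let $\Phi$ be the standard Gaussian distribution function, and consider
$$\mathrm{Softplus}(t)=\ln(1+e^t),\qquad \mathrm{GELU}(t)=t\,\Phi(t),\qquad \mathrm{SiLU}(t)=t\,\mathrm{Sigmoid}(t),$$
together with $\mathrm{Mish}(t)=t\,\mathrm{Tanh}(\mathrm{Softplus}(t))$ and ELU with parameter one. Their derivatives are bounded and Lipschitz. Each approaches $t$ at $+\infty$ and a constant at $-\infty$, exponentially fast. Their second differences therefore decay exponentially and have integral $1$, so they also lie in $\mathscr A_1$.

The set $\mathscr A_2$ contains in addition SELU, $\mathrm{ReLU}^2$, the sine, and all polynomials of degree at least two. Piecewise linear functions such as ReLU are not covered.

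## 3 Proofs of Theorems in Sections 1 and 2

### 3.1 Notations

- Unmarked norms are Euclidean or operator norms. Two maps are *$\xi$-close in $C^1$* on a set if their values and their derivatives differ there by at most $\xi$.
- The symbol $\operatorname{poly}(\cdot)$ denotes a polynomial that depends only on $\varrho$. We write $O_*(a)$ for a quantity bounded in norm by $\operatorname{poly}(n)\,a$.
- For a model $f(x,w)$, the symbol $\nabla f$ denotes the gradient in $w$. We write $\mathcal L_f$ for its square loss on $\mathcal D$, and $r_f=\sqrt{2\mathcal L_f}$ for its root mean square residual.
- Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1/3]$ and $S(t)+S(1-t)=1$. Set $G(t)=\int_0^tS$. Then $S(t)=1$ and $G(t)=t-1/2$ for $t\ge2/3$. On the integers, $S$ is a threshold gate and $S'=0$.
- An *ideal network* is a layered network in which each neuron uses one of the functions $t$, $t^2$, $S$, $S'$, $G$. It can multiply in one layer, since $4ab=(a+b)^2-(a-b)^2$. A *wire* is a neuron that copies one neuron of the previous layer. The weights of an ideal network $F(x,u)$ are fixed, and its additional input $u$ plays the role of the trainable parameter.
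- For $\Gamma\ge2$, a network is *$\Gamma$-regular* at an input if two conditions hold. First, $\Gamma$ bounds its depth, its layer sizes, and the absolute values of all weights, biases, input coordinates, pre-activations, and the output. Second, the Jacobian of every layer with respect to every earlier layer has norm at most $\Gamma$. The input and the output count as layers.

### 3.2 Propositions for Proving Theorems in Sections 1 and 2

The first proposition says that training all parameters of a $\varrho$-network can imitate training only the input $u$ of an ideal network.

**Proposition 5.** *Let $\varrho\in\mathscr A$, $R\ge1$, and $\delta\in(0,1)$. Let $F(x,u)$ be an ideal network of depth $L$ that is $\Gamma$-regular on $\{0,1\}^d\times Z$. There exist a $\varrho$-network $\phi$, parameters $\theta^*$, numbers $0<\lambda\le1\le\Lambda$, and a matrix $P$ with $PP^{\mathsf T}=I$, such that the model*
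$$f(x,w)=\phi(x;\theta^*+\lambda w)$$
*satisfies the following whenever $x\in\{0,1\}^d$, $\|w\|\le R$, and $Pw\in Z$:*

1. *$|f(x,w)-F(x,Pw)|\le\delta$ and $\|\nabla f(x,w)-P^{\mathsf T}\nabla F(x,Pw)\|\le\delta$.*
2. *On the ball of radius $1/\Lambda$ about $w$, the gradient $\nabla f(x,\cdot)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.*

*The width, $\|\theta^*\|$, $1/\lambda$, and $\Lambda$ are at most $\operatorname{poly}(\Gamma,R,1/\delta)$. The depth is $L+2$ if $\varrho\in\mathscr A_1$, and $O(L\log(\Gamma/\delta))$ if $\varrho\in\mathscr A_2$.*

A gradient step of size $\eta$ in $\theta$ is exactly a gradient step of size $\eta/\lambda^2$ in $w$. The two gradient flows agree after the same change of time.

The second proposition supplies an ideal network whose gradient flow runs the learner, even under small errors.

**Proposition 6.** *Consider a learner of size $n$ and evaluation depth $D\ge2$. There is $M$ with $n\le M\le\operatorname{poly}(n)$ such that for every $\mu\in(0,M^{-3}]$ there exist an open set $Z$ and an ideal network $F$ of depth $D+2$, $M$-regular on $\{0,1\}^d\times Z$, with the following property.*

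*Suppose the learner fits $\mathcal D$. Let $u(t)$ be a continuous, piecewise $C^1$ curve with $\|u(0)\|\le\mu^4$ that satisfies*
$$\|\dot u+\nabla\mathcal L_F(u)\|\le\mu^4\tag{1}$$
*until time $M/\mu$ or its first exit from $Z$, whichever comes first. Then there is $t_1\le M/\mu$ such that:*

1. *The curve stays in $Z$ on $[0,t_1]$, and $r_F(u(t_1))\le M\mu^3$.*
2. *Every $u$ with $\|u-u(t_1)\|\le1/M$ lies in $Z$ and satisfies*
$$|F(x,u)-h_{\mathcal D}(x)|\le M\big(\mu+\|u-u(t_1)\|\big)\quad\text{for all }x\in\{0,1\}^d.\tag{2}$$
*Moreover, if $e\in\mathbb R^m$ has $e_i=e_j$ whenever $x_i=x_j$, then*
$$\Big\|\sum_{i=1}^me_i\nabla F(x_i,u)\Big\|\ge\frac{\mu^2}2\|e\|.\tag{3}$$

The third proposition lets us treat SGD as a perturbed gradient flow.

**Proposition 7.** *Let $\delta\in(0,1)$ and $\Lambda\ge1$. Suppose a model $f$ satisfies part 2 of Proposition 5 at $w_0$, and its residuals there are at most $\Lambda$ in absolute value. Run one epoch from $w_0$ with duration $\Delta\le\delta/(72\sqrt m\,\Lambda^3)$, where each gradient has error at most $\delta r_f/8$. Join the two endpoints by a segment $w(t)$, traversed at constant speed in time $\Delta$. Then along the segment,*
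$$\|\dot w+\nabla\mathcal L_f(w)\|\le\delta\,r_f(w).\tag{4}$$
*All iterates of the epoch lie within distance $r_f(w_0)$ of $w_0$.*

### 3.3 Proof of Theorem 1 Based on Propositions

Take $M$ from Proposition 6 and set
$$\mu=\frac{\varepsilon}{100M^3},\qquad\delta=\frac{\mu^4}{3(M+2)},\qquad R=\frac{M(M+2)^2}{\mu}+2,\qquad\kappa=\frac{\mu^2}{4\sqrt m}.$$
Apply Proposition 5 to the resulting $F$ and $Z$, and enlarge $\Lambda$ so that $\Lambda\ge M+2$. Call $w$ *admissible* if $\|w\|<R$ and $Pw\in Z$. At an admissible point, all residuals are at most $M+2$ in absolute value and $\|\nabla f\|\le M+1$.

We work with the coordinates $w$ and the corresponding time. Choose the polynomial $B$ so large that $\|w(0)\|\le\mu^4$ and Proposition 7 applies to every epoch that starts at an admissible point. This is possible because an epoch lasts at most $m\eta/\lambda^2$. Then the gradient flow and the interpolated SGD trajectory both satisfy (4) for as long as they remain admissible.

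**Reaching the hypothesis.** While $w$ is admissible, its speed is at most $(M+2)^2$. Hence $\|w\|\le R-1$ up to time $M/\mu$. By (4) and Proposition 5, the curve $u=Pw$ satisfies
$$\|\dot u+\nabla\mathcal L_F(u)\|\le3(M+2)\delta=\mu^4 .$$
Proposition 6 shows that $w$ is admissible up to a time $t_1\le M/\mu$, and that $r_f(w(t_1))\le2M\mu^3$.

**Convergence.** The ball of radius $1/M$ about $w(t_1)$ is admissible. Since the learner fits $\mathcal D$, equal inputs have equal labels and therefore equal residuals. Applying (3) to the residual vector of $f$ gives, on this ball,
$$\|\nabla\mathcal L_f\|\ge\Big(\frac{\mu^2}{2\sqrt m}-\delta\Big)r_f\ge\kappa r_f .$$
As $\delta\le\kappa/2$, the error in (4) is at most $\|\nabla\mathcal L_f\|/2$. Hence
$$r_f\,\dot r_f\le-\tfrac12\|\nabla\mathcal L_f\|^2,\qquad\|\dot w\|\le\tfrac32\|\nabla\mathcal L_f\|.$$
If $r_f$ reaches zero, the trajectory stops. Until then, inside the ball,
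$$\dot r_f\le-\frac{\kappa^2}2r_f\qquad\text{and}\qquad\dot r_f\le-\frac\kappa3\|\dot w\|.\tag{5}$$
The second inequality bounds the length of the trajectory after $t_1$ by
$$\frac{3r_f(w(t_1))}\kappa\le24M^2\mu<\frac1M .$$
So the trajectory never leaves the ball, and it converges. Since $r_f\to0$, the iterates within epochs converge to the same point by Proposition 7.

By (2), for all $t\ge t_1$ and all $x$,
$$|f(x,w(t))-h_{\mathcal D}(x)|\le25M^3\mu+\delta\le\varepsilon .$$
By (5), $\mathcal L_f(w(t))\le e^{-\kappa^2t/2}$ for $t\ge2t_1$. Time $t$ for $\theta$ corresponds to time $t/\lambda^2\ge t$ for $w$. Taking also $B\ge\max\{2M/\mu,\,2/\kappa^2\}$ proves the theorem. ∎

### 3.4 Proof of Theorem 4 Based on Propositions

Let $c=10m$ and $u=(\tau,(z_{ij}))$, where $1\le i\le m$ and $0\le j\le d$. Write $x^{(j)}$ for the coordinates of $x$, and put $x^{(0)}=1$. Define
$$V_i(\tau)=S(\tau-i+2)-S(\tau-i+1),\qquad U(\tau)=S(\tau-m+1).$$
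Let $H(x,z)$ be the circuit $\Pi$ with its gates implemented by $S$. It reads the bit $x_i^{(j)}$ as $S(z_{ij})$ and the label bit $(1+y_i)/2$ as $S(c(1-z_{i0}))$. For small $\mu>0$, set
$$F(x,u)=(1-U)\Big(c-\mu\tau-\mu\sum_{i,j}V_i\,z_{ij}\,x^{(j)}\Big)+U\,H(x,z).$$
This is an ideal network of depth $D+2$.

Let $Z$ be the set where $\|u\|_\infty\le m+1$ and each of $\tau$, $c(1-z_{i0})$, and $z_{ij}$ for $j\ge1$ is within $1/4$ of an integer. On $Z$, every $S$-neuron has derivative zero. Apart from wires, at most three layers of products remain. Hence $F$ is $\operatorname{poly}(n)$-regular on $\{0,1\}^d\times Z$.

Apply Proposition 5 with $\delta=\mu^2$ and a sufficiently large $R=\operatorname{poly}(n)$. Take $\eta=\lambda^2/(\mu c)$ and $B\ge1/(\lambda\mu)$, so that each perturbation moves $w$ by at most $\mu$.

Suppose that before step $i$ we have $u=Pw\in Z$ and $|\tau-(i-1)|\le1/4$. Then $F(x_i,u)=c+O_*(\mu)$, and the only nonzero partial derivatives of $F(x_i,\cdot)$ are $\partial_\tau F=-\mu$ and $\partial_{z_{ij}}F=-\mu x_i^{(j)}$. The step moves $w$ by $O_*(1)$. Up to an error $O_*(\mu)$, its effect on $u$ is
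$$\tau\leftarrow\tau+1-y_i/c,\qquad z_{ij}\leftarrow z_{ij}+(1-y_i/c)\,x_i^{(j)} .$$
Let $\mu$ be $\varepsilon$ times a sufficiently small inverse polynomial in $n$. Since $m/c=1/10$, induction shows that $u\in Z$ and $|\tau-i|\le1/4$ after step $i$. After step $m$, we have $U=1$ and all bits of $\mathcal D$ are read correctly. Thus $F(x,u)=\Pi(\mathcal D,x)$ for every $x$, and $|f-F|\le\delta\le\varepsilon$. ∎

## 4 Proof of Proposition 5

We first turn the ideal network into a $\varrho$-network with the same inputs $(x,u)$. We then add two layers that store $u$ in their parameters.

If $\varrho\in\mathscr A_1$, fix $t_0$ with $\varrho'(t_0)\ne0$. If $\varrho\in\mathscr A_2$, fix $t_0$ in its interval of smoothness with $\varrho'(t_0)\varrho''(t_0)\ne0$. In the second case, all pre-activations of $\varrho$-neurons below stay in an arbitrarily small fixed neighborhood of $t_0$. We may therefore modify $\varrho$ elsewhere, and we assume in both cases that $\varrho'$ is bounded and Lipschitz.

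### 4.1 Lemmas for Proving Proposition 5

The first lemma prevents errors from growing exponentially with the depth.

**Lemma 8.** *Let $\Gamma\ge\max\{2,L\}$. For $1\le\ell\le L$, let $a_\ell=\Psi_\ell(a_{\ell-1})$ and $J_\ell=\Psi_\ell'(a_{\ell-1})$. Suppose all products $J_k\cdots J_\ell$ have norm at most $\Gamma$, and $\Psi_\ell'$ is $\Gamma$-Lipschitz on the ball of radius $1/\Gamma$ about $a_{\ell-1}$.*

*Let $\widetilde\Psi_\ell$ be $\xi$-close to $\Psi_\ell$ in $C^1$ on that ball, and let $\|\tilde a_0-a_0\|\le\xi$, where $\xi\le1/(16\Gamma^5)$. Then the corresponding states $\tilde a_\ell$ and products $\tilde J_k\cdots\tilde J_\ell$ differ from the original ones by at most $10\Gamma^6\xi$.*

*Proof.* Put $\Delta_\ell=\tilde a_\ell-a_\ell$. While the states remain in the balls,
$$\Delta_\ell=J_\ell\Delta_{\ell-1}+e_\ell,\qquad\|e_\ell\|\le\xi+\Gamma\|\Delta_{\ell-1}\|^2 .$$
Suppose $\|\Delta_j\|\le4\Gamma^2\xi\le1/\Gamma$ for all $j<\ell$. Then $\|e_j\|\le2\xi$ for $j\le\ell$. Unrolling the recursion gives $\|\Delta_\ell\|\le\Gamma\xi+2L\Gamma\xi\le4\Gamma^2\xi$. So this bound holds for all $\ell$, and $\|\tilde J_\ell-J_\ell\|\le5\Gamma^3\xi$.

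Next,
$$\tilde J_k\cdots\tilde J_\ell-J_k\cdots J_\ell=\sum_{j=\ell}^kJ_k\cdots J_{j+1}\,(\tilde J_j-J_j)\,\tilde J_{j-1}\cdots\tilde J_\ell .$$
If all shorter perturbed products have norm at most $2\Gamma$, the right side has norm at most $10\Gamma^6\xi\le\Gamma$. Induction on the length completes the proof. ∎

**Lemma 9.** *Suppose a $\varrho$-network $\psi(a;\vartheta)$ with parameters $\vartheta_0$ is $\Gamma$-regular at $a_0$. On a ball of radius $1/\operatorname{poly}(\Gamma)$ about $(a_0,\vartheta_0)$, its pre-activations and its gradient with respect to $(a,\vartheta)$ are bounded by $\operatorname{poly}(\Gamma)$ and are $\operatorname{poly}(\Gamma)$-Lipschitz.*

*Proof.* Changing the parameters by $\xi$ changes each layer map by $\operatorname{poly}(\Gamma)\xi$ in $C^1$ near its input. This includes changes to weights that were zero. By Lemma 8, all neuron values and all Jacobians between layers change by $\operatorname{poly}(\Gamma)\xi$. So the network is $2\Gamma$-regular throughout a ball of the stated radius. Repeating the argument at each point of the ball shows that these quantities are $\operatorname{poly}(\Gamma)$-Lipschitz there. By the chain rule, each partial derivative is a product of at most three factors: a Jacobian entry, a value of $\varrho'$, and a neuron value. ∎

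**Lemma 10.** *Let $F$ be an ideal network of depth $L$ that is $\Gamma$-regular on a set $X$, and let $\delta\in(0,1)$. There is a $\varrho$-network that is $\delta$-close to $F$ in $C^1$ on $X$ and is $\operatorname{poly}(\Gamma,1/\delta)$-regular on $X$. Its depth is $L$ if $\varrho\in\mathscr A_1$, and $O(L\log(\Gamma/\delta))$ if $\varrho\in\mathscr A_2$.*

*Proof.* Let $I=[-\Gamma-1,\Gamma+1]$. Suppose each activation function $\chi$ of $F$ is replaced by a block that is $\xi$-close to $\chi$ in $C^1$ on $I$ and is $\operatorname{poly}(\Gamma,1/\xi)$-regular on $I$. Suppose all blocks have the same depth, and merge adjacent affine maps.

For $\xi=\delta/\operatorname{poly}(\Gamma)$, Lemma 8 shows that the new network is $\delta$-close to $F$ in $C^1$ on $X$. It also bounds the Jacobians between block boundaries. Any other Jacobian is a product of at most one of these and at most two Jacobians internal to a layer of blocks. So the new network is $\operatorname{poly}(\Gamma,1/\delta)$-regular. It remains to construct the blocks.

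**Case 1: $\varrho\in\mathscr A_1$.** Let $\omega$ be the difference in the definition of $\mathscr A_1$, normalized to have integral one, and let $\omega_N(t)=N\omega(Nt)$. Cut off $\chi$ smoothly outside $I$, so that it is supported in $[-\Gamma-2,\Gamma+2]$. Then $\chi$ and $\chi'$ are $\frac12$-Hölder with constant $\operatorname{poly}(\Gamma)$. Since $\int|\omega(t)|\,|t|^{1/2}dt<\infty$, the convolution $\chi*\omega_N$ is $\operatorname{poly}(\Gamma)N^{-1/2}$-close to $\chi$ in $C^1$.

The integrands $\chi(s)\omega_N(t-s)$ and $\chi(s)\omega_N'(t-s)$ are $\operatorname{poly}(\Gamma)N^3$-Lipschitz in $s$. Hence a Riemann sum of mesh $\Delta$ is $\operatorname{poly}(\Gamma)N^3\Delta$-close to the convolution in $C^1$. This sum is a $\varrho$-network with one hidden layer. Taking $N$ and $1/\Delta$ polynomial in $\Gamma/\xi$ gives the block.

**Case 2: $\varrho\in\mathscr A_2$.** We apply the replacement twice, each time with accuracy $\delta/2$.

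The first replacement leaves only the activation functions $t$ and $t^2$. Apply Jackson's theorem to $\chi'$ and integrate. This gives a polynomial of degree $N\le\operatorname{poly}(\Gamma,1/\xi)$ that is $\xi$-close to $\chi$ in $C^1$ on $I$. Its coefficients in the Chebyshev basis $T_j(t/(\Gamma+1))$ are at most twice its supremum norm on $I$.

The identity $T_{i+j}=2T_iT_j-T_{|i-j|}$ computes $T_0,\dots,T_N$ in $O(\log N)$ layers, with fan-in, weights, and values bounded by absolute constants. The internal Jacobians are therefore at most $2^{O(\log N)}=\operatorname{poly}(N)$. Wires pad the blocks to a common depth.

For the second replacement, use
$$\frac{\varrho(t_0+\alpha t)-\varrho(t_0)}{\alpha\varrho'(t_0)}\qquad\text{and}\qquad\frac{\varrho(t_0+\alpha t)-2\varrho(t_0)+\varrho(t_0-\alpha t)}{\alpha^2\varrho''(t_0)} .$$
By Taylor's theorem, these are $O(\alpha\Gamma_1^3)$-close in $C^1$ to $t$ and $t^2$ on $[-\Gamma_1,\Gamma_1]$, when $\Gamma_1\ge1$ and $\alpha\Gamma_1$ is small. An inverse-polynomial $\alpha$ suffices. ∎

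### 4.2 Proof of Proposition 5 Based on Lemmas 9 and 10

Let $\psi(x,u;\vartheta_0)$ be the network from Lemma 10 with accuracy $\delta/2$, and let $\Gamma'$ be its regularity constant. Write $\varrho_0=\varrho(t_0)$ and $\varrho_1=\varrho'(t_0)$. For small $\alpha>0$, set
$$\lambda=\alpha^2,\qquad\beta=\sqrt{1+d\varrho_0^2}.$$
We define $\phi$ and $\theta^*$ by placing two hidden layers before $\psi$.

- The first has $d$ neurons, with values $a_j=\varrho(t_0+\alpha x_j)$.
- The second has $d$ neurons with values $a_j'=\varrho\big(t_0+(a_j-\varrho_0)/\varrho_1\big)$. For each coordinate $u_k$, it also has a *memory neuron* $a_k''$ with bias $t_0$ and all incoming weights zero.

The network $\psi$ receives
$$\hat x_j=\frac{a_j'-\varrho_0}{\alpha\varrho_1},\qquad\hat u_k=\frac{a_k''-\varrho_0}{\lambda\beta\varrho_1},$$
and these affine maps are merged into its first layer.

Now move all parameters to $\theta^*+\lambda w$, where $\|w\|\le R+1$. Let $w_{k0}$ and $w_{k1},\dots,w_{kd}$ be the coordinates of $w$ that belong to the bias and the incoming weights of memory neuron $k$. Define
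$$(Pw)_k=\frac1\beta\Big(w_{k0}+\varrho_0\sum_{j=1}^dw_{kj}\Big).$$
The rows of $P$ are unit vectors with disjoint supports, so $PP^{\mathsf T}=I$.

In the following estimates, $O(\cdot)$ bounds both a function of $w$ and its derivative. It hides factors $\operatorname{poly}(\Gamma',R)$ that do not depend on $\alpha$.

The pre-activations of $a_j$ and $a_j'$ both equal $t_0+\alpha x_j+O(\alpha^2)$. Hence $a_j=\varrho_0+O(\alpha)$ and $\hat x=x+O(\alpha)$. The pre-activation of $a_k''$ is
$$t_0+\lambda\Big(w_{k0}+\sum_jw_{kj}a_j\Big)=t_0+\lambda\big(\beta(Pw)_k+O(\alpha)\big).$$
Since $\varrho'$ is Lipschitz, $\hat u=Pw+O(\alpha)$.

The change in the third layer's parameters adds $O(\lambda)$ to its pre-activations. For fixed $x$, we regard this as a change of the first-layer biases of $\psi$. The later parameters change by $O(\lambda)$ directly. Altogether,
$$f(x,w)=\psi(\hat x,\hat u;\hat\vartheta),\qquad(\hat x,\hat u,\hat\vartheta)=(x,Pw,\vartheta_0)+O(\alpha).$$

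If $Pw\in Z$, Lemma 9 applies at $(x,Pw,\vartheta_0)$. The chain rule then shows that $f(x,\cdot)$ and $\psi(x,P\,\cdot\,;\vartheta_0)$ differ at $w$ by $O(\alpha)$ in value and gradient. Taking $\alpha=\delta/\operatorname{poly}(\Gamma',R)$ proves part 1.

The map $w\mapsto(\hat x,\hat u,\hat\vartheta)$ involves only two layers of $\varrho$, so its derivative has a polynomial bound and a polynomial Lipschitz constant. Part 2 follows from Lemma 9. The bounds on size and depth follow from the construction. ∎

## 5 Proof of Proposition 6

One coordinate of $u$ will act as a clock. As it advances, it exposes the other coordinates to the gradient one at a time, and each records one weighted average over the training set. We first show that such averages suffice to run the learner.

### 5.1 A Lemma for Proving Proposition 6

Set
$$c=\frac1{2m},\qquad a=\frac1m\sum_{i=1}^m(y_i-c),\qquad s=\operatorname{sign}a,\qquad p_i=\frac{y_i-c}{ma}.$$
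The number $ma$ is an integer minus $1/2$. Thus $1/(2m)\le|a|\le2$, and $\sum_ip_i=1$.

We describe a subcube of $\{0,1\}^d$ by $2d$ bits $\alpha_l,\beta_l$, through its indicator
$$S\Big(1-\sum_{l=1}^d\big(\alpha_lx^{(l)}+\beta_l(1-x^{(l)})\big)\Big).\tag{6}$$
This allows the empty set, single points, and the set of inputs with a given prefix.

A *program* is a list of functions $Q_2,\dots,Q_K$ of $x$ and of bits $b_1,\dots,b_K$. Each $Q_k$ uses only bits of index below $k$ and has one of two forms.

- A *gate* is $\pm1/2$ or $3/2-b_i-b_j$.
- A *query* is an indicator (6) minus a fixed threshold, where the $\alpha_l,\beta_l$ are earlier bits at fixed positions.

Running the program on $\mathcal D$ means setting
$$q_1=s,\qquad q_k=\sum_{i=1}^mp_iQ_k(x_i,b)\quad(k\ge2),\qquad b_k=\mathbf 1_{\{q_k>0\}}.$$

**Lemma 11.** *Let $\gamma=1/(18m^4)$. There is a program of length $K\le\operatorname{poly}(n)$, with thresholds bounded by $3m^2$, such that for every $\mathcal D$ that the learner fits:*

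1. *$|q_k|\ge\gamma$ for all $k$.*
2. *Fixed positions of $b$ contain the code produced by the trainer.*
3. *Fixed positions of $b$ describe $m$ subcubes: one singleton for each distinct training input, and otherwise empty sets.*

*Proof.* Since $\sum_ip_i=1$, gates compute constants and NAND with $|q_k|\ge1/2$. A program can therefore run any Boolean circuit on earlier bits.

For a subcube $C$, let
$$A(C)=\sum_{i:\,x_i\in C}(2my_i-1).$$
This integer has absolute value at most $3m^2$. Modulo $2m$, it equals minus the number of examples in $C$. So it is nonzero exactly when $C$ contains a training input.

The mass $p(C)=\sum_{i:\,x_i\in C}p_i$ equals $A(C)/A(\{0,1\}^d)$. It thus belongs to the set of fractions whose numerator and denominator are bounded by $3m^2$. This set has $O(m^4)$ elements, at mutual distance at least $2\gamma$. Querying $C$ with every midpoint of consecutive elements as the threshold determines $p(C)$ exactly. Each such query has $|q_k|\ge\gamma$.

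At most $m$ prefixes of each length occur among the training inputs. Given those of length $l$, determine the masses of their two extensions and keep the extensions of nonzero mass. Pad with empty subcubes so that the list of instructions does not depend on $\mathcal D$. After $d$ rounds, we know every distinct training input $x$ and its mass.

If $x$ has label $y$ and multiplicity $n_x$, then
$$p(\{x\})=\frac{n_x(y-c)}{ma}.$$
Hence $y=s\cdot\operatorname{sign}p(\{x\})$, and $s$ is known from $b_1$. The multiplicities are proportional to $p(\{x\})/(y-c)$ and sum to $m$, so they are determined too. Finally, sort the examples and run the trainer. All computations between queries have circuits of polynomial size. ∎

### 5.2 Proof of Proposition 6 Based on Lemma 11

We will choose $\nu$ as a sufficiently small inverse polynomial in $n$, and then $M$ as a sufficiently large polynomial. In particular, $\mu\le M^{-3}\le\nu^2$. The factors hidden in $O_*$ do not depend on $\nu$, $M$, or $\mu$.

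**Step 1: the model.** Let $u=(\tau,z,v)\in\mathbb R\times\mathbb R^K\times\mathbb R^m$ and $T=K+D$. The coordinate $z_k$ is read as the bit
$$\hat b_k=S\big(z_k/(\nu\gamma)\big).$$
Write $Q_k(x,z)$ for the instruction $Q_k$ evaluated at $\hat b$, and put $Q_1=1$. Let $E_1(x,z),\dots,E_m(x,z)$ be the indicators (6) of the subcubes in part 3 of Lemma 11, also evaluated at $\hat b$.

The clock $\tau$ will move in the direction $s$, so we provide for both directions. Define
$$\begin{aligned}
W_1(\tau)&=S'(\tau)+S'(-\tau),\\
W_k(\tau)&=S'(\tau-k+1)-S'(-\tau-k+1)&&(2\le k\le K),\\
U_\ell(\tau)&=S(\tau-K-\ell+1)+S(-\tau-K-\ell+1)&&(1\le\ell\le D),\\
g(\tau)&=G(\tau-T)+G(-\tau-T).
\end{aligned}$$

Write each gate of the evaluator as $S(A)$, where $A$ is an affine form with integer coefficients. Let $N\le\operatorname{poly}(n)$ bound all these forms on inputs in $[0,1]$. Replace each gate at level $\ell$ by
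$$S\big(A-N(1-U_\ell(\tau))\big).$$
The gate is switched off when $U_\ell=0$ and works normally when $U_\ell=1$. Feed this circuit $x$ and the code positions of $\hat b$. Let $H(x,\tau,z)$ be twice its output minus one. The model is
$$F=(1-g)(c+\mu\tau)+g\,\Big(H+\mu^2\sum_{j=1}^mv_jE_j\Big)+\mu\nu\sum_{k=1}^KW_k\,z_k\,Q_k .\tag{7}$$

Let $Z$ be the open set where $|\tau|<T+3$, $\|z\|_\infty<1$, $\|v\|_\infty<1$, and at least one of the following holds:

- $|\tau|<K+1/3$;
- no $z_k/(\nu\gamma)$ lies in $[1/3,2/3]$.

**Step 2: depth and regularity.** Layer 1 computes $\hat b_k$, $W_k$, $U_\ell$, and $g$. Layer 2 computes the products in (6), together with $W_kz_k$, $gv_j$, and $(1-g)(c+\mu\tau)$. Layer 3 computes the indicators. Layer 4 computes $(W_kz_k)Q_k$ and $(gv_j)E_j$. Level $\ell$ of the evaluator occupies layer $\ell+1$, and layer $D+2$ computes $gH$. Each value needed later is carried by one chain of wires. The depth is $D+2$, and on $\{0,1\}^d\times Z$ all sizes, weights, and values are at most $\operatorname{poly}(n,1/\nu)$.

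At any point of this set, at most one level of the evaluator has gates with nonzero derivative. Indeed, if $|\tau|<K+1/3$, every $U_\ell$ vanishes and every gate has a nonpositive argument. Otherwise all $\hat b_k$ are Boolean, and there is $\ell_0$ such that $U_\ell=1$ for $\ell<\ell_0$ and $U_\ell=0$ for $\ell>\ell_0$. Gates below level $\ell_0$ then have integer arguments, and gates above it have nonpositive arguments.

Expand a Jacobian entry as a sum over paths. A path with a nonzero contribution meets neurons other than wires only in the first four layers, the last hidden layer, and one level of the evaluator. It is determined by its endpoints and these at most six neurons. There are polynomially many such paths, and each contributes at most $\operatorname{poly}(n,1/\nu)$. So $F$ is $M$-regular for a large enough polynomial $M$.

**Step 3: running the program.** Put $\sigma=s\tau$. We follow the curve for as long as it stays in $Z$ and satisfies
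$$\big|z_k-\nu q_kS(\sigma-k+1)\big|<\nu\gamma/4\qquad(1\le k\le K).\tag{8}$$
Both conditions hold initially. The estimates in this step and the next keep the curve strictly inside them, so by continuity they hold up to time $t_1$.

If (8) holds and $\sigma\ge k$, then $z_k/(\nu\gamma)$ exceeds $3/4$ when $q_k>0$ and is below $-3/4$ when $q_k<0$. So $\hat b_k=b_k$, and $\hat b_k$ is locally constant.

Consider the period in which $-1/3<\sigma\le T$. Here $g$ and $g'$ vanish. By (7),
$$y_i-F(x_i,u)=y_i-c+O_*(\mu),\qquad\partial_\tau F=\mu+O_*(\mu\nu).$$
With (1), this gives
$$\dot\sigma=\mu|a|+O_*(\mu\nu)\ge\mu|a|/2.\tag{9}$$
Hence $\sigma$ increases and reaches $T$ in time $O_*(1/\mu)$.

If $W_k(\tau)\ne0$, then $k-1<\sigma<k$. All bits used by $Q_k$ are then correct and locally constant. Consequently, for every $k$,
$$\partial_{z_k}F=\mu\nu\,W_k(\tau)\,Q_k(x,b).$$
We have $W_1(\tau)=S'(\sigma)$ and $W_k(\tau)=sS'(\sigma-k+1)$ for $k\ge2$. The definition of $q_k$ and (9) therefore give
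$$\dot z_k=\mu\nu|a|\,q_kS'(\sigma-k+1)+O_*(\mu^2)=\frac{d}{dt}\big[\nu q_kS(\sigma-k+1)\big]+O_*(\mu\nu^2).$$
Integrating over time $O_*(1/\mu)$ bounds the left side of (8) by $O_*(\nu^2)$. For small enough $\nu$, this is below $\nu\gamma/16$, and $\|z\|_\infty=O_*(\nu)<1/2$. Also $\|\dot v\|\le\mu^4$ in this period. So the curve stays in $Z$.

**Step 4: moving to the hypothesis.** Suppose $\sigma\ge T$ and (8) holds. Then all $W_k$ vanish, all $U_\ell$ equal one, and all bits are correct. These quantities are locally constant, so
$$F(x,u)=(1-g)(c+\mu\tau)+g\,\Big(h_{\mathcal D}(x)+\mu^2\sum_jv_jE_j(x)\Big),\tag{10}$$
where the nonzero $E_j$ indicate the distinct training inputs. It follows that $\|\dot z\|\le\mu^4$ and $\dot v=O_*(\mu^2)$. This step will last for time $O_*(1/\mu)$. Throughout it, the left side of (8) therefore stays below $\nu\gamma/8$, and $v=O_*(\mu)$.

Put $e_i=y_i-c-\mu\tau$ and $V=\frac1m\sum_ie_i^2$. Since $c\le1/2$ and $\mu$ is small, $V\ge1/5$. The learner fits $\mathcal D$, so (10) gives
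$$\begin{aligned}
y_i-F(x_i,u)&=(1-g)\,e_i+O_*(\mu^3),\\
s\,\partial_\tau F(x_i,u)&=(1-g)\,s\mu+S(\sigma-T)\,e_i+O_*(\mu^3).
\end{aligned}$$
Therefore
$$\dot\sigma=(1-g)^2\mu\big(|a|-\mu\sigma\big)+(1-g)\,S(\sigma-T)\,V+O_*(\mu^3).\tag{11}$$

For $T\le\sigma\le T+1$, we have $0\le g\le1/2$, so $\dot\sigma\ge\mu|a|/5$. Thus $\sigma$ reaches $T+1$ in time $O_*(1/\mu)$.

For $T+1\le\sigma\le T+2$, put $\zeta=1-g=T+3/2-\sigma$. Equation (11) becomes
$$\dot\zeta=-\big(V+O_*(\mu)\big)\zeta+O_*(\mu^3),$$
where the coefficient in parentheses is at least $1/6$. So $\sigma$ stays in this interval. After a further time $1/\mu$,
$$|\zeta|\le e^{-1/(6\mu)}+O_*(\mu^3)=O_*(\mu^3).$$
Call this moment $t_1$. Then $t_1=O_*(1/\mu)$ and $r_F(u(t_1))=O_*(\mu^3)$. Taking $M$ larger than the hidden polynomial factors proves part 1.

**Step 5: the final neighborhood.** Take also $M\ge16/(\nu\gamma)$, and let $\|u-u(t_1)\|\le1/M$. Then $u\in Z$, both (8) and (10) hold, and
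$$|1-g|\le O_*(\mu^3)+\|u-u(t_1)\|\le1/2 .$$
By (10), $|F(x,u)-h_{\mathcal D}(x)|\le2|1-g|+2\mu^2$, which gives (2).

For (3), let the $j$-th distinct input have multiplicity $n_j$, and let $\bar e_j$ be the common value of the given vector $e$ on its copies. The $v_j$-coordinate of $\sum_ie_i\nabla F(x_i,u)$ is $g\mu^2n_j\bar e_j$. Since $g\ge1/2$ and
$$\sum_jn_j^2\bar e_j^2\ge\sum_jn_j\bar e_j^2=\|e\|^2,$$
inequality (3) follows. ∎

## 6 Proof of Proposition 7

Write $e_i(w)=f(x_i,w)-y_i$, $r=r_f(w_0)$, and $E=\max_i|e_i(w_0)|$. Then $r\le E\le\min\{\sqrt m\,r,\Lambda\}$. Let $\mathcal B$ be the closed ball about $w_0$ of radius $3\Delta\Lambda E$. By the bound on $\Delta$, this radius is at most $\min\{1/\Lambda,r\}$.

On $\mathcal B$, each residual differs from its value at $w_0$ by at most $3\Delta\Lambda^2E\le r/2$. Hence $|e_i|\le2E$ and $r/2\le r_f\le2r$ on $\mathcal B$. The gradient $e_i\nabla f(x_i,\cdot)$ of the loss of one example is therefore bounded by $2\Lambda E$ and is $3\Lambda^2$-Lipschitz on $\mathcal B$.

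Including its error, each step direction has norm at most $3\Lambda E$. The step sizes sum to $\Delta$, so by induction all iterates stay in $\mathcal B$. By convexity, so does the segment.

Each example is used exactly once. Thus $-\dot w$ is the average of the $m$ single-example gradients, each evaluated at some point of $\mathcal B$, plus an error of norm at most $\delta r/4$. The diameter of $\mathcal B$ is $6\Delta\Lambda E$. At every point of the segment we obtain
$$\|\dot w+\nabla\mathcal L_f(w)\|\le18\Delta\Lambda^3E+\frac{\delta r}4\le\frac{\delta r}2\le\delta\,r_f(w).\qquad∎$$
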